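# Realizable Learning Rules and Implicit Regularization of Feedback Alignment from Orthogonal Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

The initialization of a linear network trained by Feedback Alignment (FA) can reverse the order in which it learns. We ask how much of the learning rule the initialization can decide. With one output, FA is exactly a mirror flow, and every smooth potential can be approximated. With several outputs, a mirror flow can be approximated if and only if its potential solves John's ultrahyperbolic equations. Moreover, standard random orthogonal weights already contain every behavior of FA. Any linear FA network whose initial predictor is a contraction is reproduced, on all data at once, by a narrow orthogonally initialized network, with probability bounded away from zero as the depth grows. In particular, such a network can minimize the $\ell_1$ or the nuclear norm, or learn the components of a target in any order. Gradient descent, by contrast, cannot distinguish orthogonal initializations that have the same initial predictor.

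## 1 Introduction

Backpropagation sends the error through the transposes of the forward weights. Feedback Alignment (Lillicrap et al., 2016) and its direct variant (Nøkland, 2016) send it through fixed matrices instead. Which solution the resulting dynamics selects is much less well understood than for gradient descent (GD).

Consider a linear network with $d$ inputs, $o$ outputs and weights $W_1,\dots,W_L$. Write $P_\ell=W_\ell\cdots W_1$ and $P_0=I_d$, and call $P=P_L$ the predictor. With learning rate $\eta$ and feedback matrices $M_\ell$, the FA flow is
$$\dot W_\ell=\eta\,M_\ell\,E\,P_{\ell-1}^\top,\qquad \ell=1,\dots,L,\qquad M_L=I_o. \tag{1}$$
Here $E=-\nabla\mathcal L(P)$ for a loss $\mathcal L$. For the square loss, $E=\Sigma_{xy}-P\Sigma_{xx}$.

Girotti, Mitliagkas and Gidel (2021) study (1) when the weights, feedback and data are simultaneously diagonal. They find one initialization that favors large singular values and another that favors small ones. This suggests a broader question: *which implicit regularizers can an initialization give to FA, and how special must it be?*

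**Related and previous work.** Baldi et al. (2018) show that in a chain of single neurons each weight is a quadratic function of the preceding one. This relation also underlies the analysis of Girotti et al., and our Proposition 1 extends it to all widths. Refinetti et al. (2021) express the weights grown from zero through the history of errors. Robertson and Koyejo (2024) derive a conservation law for each neuron. Garg and Vempala (2022) separate FA from GD in low-rank factorization, and Boeshertz et al. (2026) study rank collapse. These works identify particular biases of FA. We know of none that determines their range.

For GD, Li et al. (2022) use Nash's embedding theorem to realize every mirror flow with a Legendre potential, by a parametrization tailored to that potential. Here the parametrization, the width and the law of the initialization are fixed in advance.

Our proofs borrow from three sources. The first is the Lie-algebraic approach to deep residual networks (Cuchiero et al., 2020; Agrachev and Sarychev, 2022). The second is the register technique of Ben-Or and Cleve (1992). The third is the proof of support theorems by change of measure and rough paths (Stroock and Varadhan, 1972; Ledoux et al., 2002), for which we use the discrete argument of Davie (2008).

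**Our contributions.**

- We solve (1) for errors with a fixed output direction, at any depth, width and initialization (Section 2).
- We prove that random orthogonal networks of width $d+o+3$ reproduce every learning rule of FA that starts from a contraction. We also classify the rules that depend only on the accumulated error (Section 3).
- We deduce that these networks can minimize any norm generated by rank-one matrices, and can learn components in any order (Section 4).
- We show that the midpoint scheme of Girotti et al. integrates single-sample updates exactly, so the emulation results need no small step size (Section 5).

## 2 Warm-up: one output direction

We regard $E(t)$ as an input to (1) and write $Z(t)=\int_0^tE$ for the accumulated error. The system is triangular, so the weights exist and remain bounded as long as $\int|E|$ is bounded. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm.

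**Proposition 1.** *Suppose that $E(t)=u\,\dot x(t)^\top$ for $t\ge t_0$, where $u\in\mathbb R^o$ is fixed and $x(t_0)=0$. Define polynomial maps by*
$$A_0(x)=x,\qquad A_\ell(x)=W_\ell(t_0)A_{\ell-1}(x)+\tfrac\eta2|A_{\ell-1}(x)|^2M_\ell u. \tag{2}$$
*Then, for $t\ge t_0$,*
$$W_\ell(t)=W_\ell(t_0)+\eta M_\ell u\,A_{\ell-1}(x(t))^\top,\qquad P_\ell(t)=DA_\ell(x(t)).$$

The proof is in Appendix A. If $o=1$, every error has this form. With $F(Z)=A_L(Z^\top)$, training on any loss therefore reads
$$P=\nabla F(Z),\qquad \dot Z=-\nabla\mathcal L(P). \tag{3}$$
This is a mirror flow in dual coordinates, although $F$ need not be convex. Its potential is computed by a quadratic network whose linear parts are the *initial* weights. For a chain started at zero, $A_\ell$ is a multiple of $x^{2^\ell}$, which gives the power laws of Girotti et al.

## 3 Deep networks

### 3.1 Learning rules

A *signal of length $R$* is a measurable map $E:[0,R]\to\mathbb R^{o\times d}$ with $|E|\le1$. Since (1) is invariant under changes of time, signals represent all error histories with $\int|E|\le R$, whatever loss or stream of data produced them.

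A *rule* assigns to each signal a continuous path $P^*(t)\in\mathbb R^{o\times d}$. Each initialized network defines a rule. So does each *link* $\Psi:\mathbb R^{o\times d}\to\mathbb R^{o\times d}$, through $P^*=\Psi(Z)$. Mirror flows are the case $\Psi=\nabla F$.

A network *$(R,\delta)$-emulates* a rule if $\sup_t|P(t)-P^*(t)|\le\delta$ for every signal of length $R$. It does so *strongly* if $P-P^*$ is also $\delta$-Lipschitz. In the original time variable, this means $|\dot P-\dot P^*|\le\delta|E|$.

A rule is *realizable* if for all $R,\delta>0$ some network $(R,\delta)$-emulates it. Depth, widths, feedback, learning rate and initialization are unrestricted in this definition.

### 3.2 Orthogonal initialization

We compare this freedom with the following fixed ensemble.

- All hidden layers have the same width $n\ge d+o+3$.
- The initial weights are independent. The matrix $W_1(0)$ is uniform among matrices with orthonormal columns, $W_L(0)$ is uniform among matrices with orthonormal rows, and the others are uniform on $O(n)$.
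- The matrices $M_\ell\in\mathbb R^{n\times o}$, $\ell<L$, are independent of each other and of the weights. They may be deterministic. For some fixed $b\geq1$, we have $\mathbb E|M_\ell|^{20}\le b$, and with probability at least $1/b$ all singular values of $M_\ell$ lie in $[1/b,b]$.

This includes direct feedback with Gaussian entries. Our bounds depend on the feedback only through $b$, so by conditioning they also cover layerwise orthogonal feedback.

We say that an event holds *with non-vanishing probability* if there are $\kappa,p>0$ and $L_0$ such that it has probability at least $p$ at every depth $L\ge L_0$, with $\eta=\kappa/\sqrt L$. A rule is *orthogonally realizable* if, for all $R,\delta>0$, the ensemble $(R,\delta)$-emulates it with non-vanishing probability.

**Theorem 2.** *A rule is orthogonally realizable if and only if it is realizable and $\|P^*(0)\|_{\rm op}\le1$.*

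The emulated network may be arbitrarily wide and badly scaled, and its feedback may be unrelated to that of the ensemble. Its predictor may also depend on the order in which the errors arrive.

For GD, orthogonal initialization leaves no such freedom. The transformations $W_\ell\mapsto O_\ell W_\ell O_{\ell-1}^\top$, with $O_\ell$ orthogonal and $O_0,O_L$ identities, commute with GD and preserve $P$. They bring any orthogonal initialization to the form
$$W_1=\binom{I_d}{0},\qquad W_2=\dots=W_{L-1}=I,\qquad W_L=(P(0),\,U').$$
The identity $U'U'^\top=I-P(0)P(0)^\top$ determines $U'$ up to one more such transformation. Hence the rule of GD depends on the initialization only through $P(0)$.

### 3.3 Classification of links

**Theorem 3.** *Let $\Psi$ be a $C^1$ link of at most exponential growth with $\Psi(0)=0$. The following are equivalent.*

1. *$\Psi$ is realizable.*
2. *$\Psi$ is orthogonally realizable.*
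3. *For all $i,k\le o$ and $j,l\le d$,*
$$\frac{\partial\Psi_{ij}}{\partial Z_{kl}}=\frac{\partial\Psi_{il}}{\partial Z_{kj}}. \tag{4}$$

*If these conditions hold and $D\Psi(0)=0$, the emulation in statement 2 can be taken to be strong.*

For $o=1$, condition (4) says exactly that $\Psi$ is a gradient. For a mirror flow with several outputs, it becomes
$$\frac{\partial^2F}{\partial Z_{ij}\,\partial Z_{kl}}=\frac{\partial^2F}{\partial Z_{il}\,\partial Z_{kj}}.$$
This is the ultrahyperbolic system of integral geometry that goes back to John (1938).

Every sum of functions of single rows, or of single columns, solves this system. The potential $F=\operatorname{tr}\big((Z^\top Z)^2\big)$ does not: on $2\times2$ matrices, $(\partial_{11}\partial_{22}-\partial_{12}\partial_{21})F=-4\det Z$. No choice of depth, width, feedback or initialization approximates its rule.

Both theorems are proved in Appendix B. The idea is to treat depth as time in (2). The orthogonal weights then steer the vector fields $|a|^2m$, $m\in\mathbb R^n$. These fields preserve the measure $da/|a|^2$, so their flows cannot approximate arbitrary maps. On a hyperplane, however, they approximate all the shears that we need.

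## 4 Implicit regularization phenomena

### 4.1 The selected interpolant

A *problem* is a pair $(\mathcal A,y)$, with $\mathcal A:\mathbb R^{o\times d}\to\mathbb R^m$ linear and onto, and $y\ne0$. Its loss is $\frac12|y-\mathcal AP|^2$. Underdetermined regression, matrix completion and matrix sensing are examples.

**Theorem 4.** *Let $\|\cdot\|_\diamond$ be a norm whose unit ball is the convex hull of its rank-one matrices. Let $\mathcal K$ be a compact set of problems and let $\varepsilon>0$. With non-vanishing probability, the following holds for all $(\mathcal A,y)\in\mathcal K$ simultaneously. The weights converge under (1), the loss tends to zero exponentially, and*
$$\|P(\infty)\|_\diamond\le(1+\varepsilon)\min\{\|P'\|_\diamond:\mathcal AP'=y\}.$$

This covers every norm when $o=1$, and the entrywise $\ell_1$ norm and the nuclear norm for every $o$. The learning rate only sets the unit of time here, so the conclusion holds for every $\eta>0$.

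### 4.2 The order of learning

Take the square loss with $\Sigma_{xx}=I$ and $\Sigma_{xy}=\sum_{i=1}^k\lambda_iu_iv_i^\top$. As in Girotti et al., the singular vectors are fixed.

**Theorem 5.** *Let $\varepsilon>0$.*

*(a) Fix any $\lambda_i>0$, any times $T_i>0$ and a horizon $t_1$. With non-vanishing probability,*
$$\Big|P(t)-\sum_{i:\,T_i<t}\lambda_iu_iv_i^\top\Big|\le\varepsilon\qquad\text{whenever } t\le t_1 \text{ and } \min_i|t-T_i|\ge\varepsilon.$$

*(b) Fix $\Lambda>0$. There is $\beta>0$ such that, with non-vanishing probability,*
$$\Big|P(e^{\beta\tau})-\sum_i\min(\lambda_i,\tau)\,u_iv_i^\top\Big|\le\varepsilon\qquad\text{for all }\tau,\lambda_1,\dots,\lambda_k\in[0,\Lambda].$$

Part (a) gives all $k!$ orders. In part (b), one initialization completes the small components first for every spectrum in $[0,\Lambda]^k$. The anti-regularizing initialization of Girotti et al. instead lies next to an unstable equilibrium that depends on the $\lambda_i$. The proofs are in Appendix C.

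## 5 Discrete dynamics

Girotti et al. propose a midpoint scheme for two layers and for scalar chains. Its general form updates the layers from first to last:
$$W_\ell^+=W_\ell+\eta M_\ell E\,(\bar W_{\ell-1}\cdots\bar W_1)^\top,\qquad \bar W_\ell=\tfrac12(W_\ell+W_\ell^+). \tag{5}$$

**Theorem 6.** *If $E$ has rank at most one, then (5) is exactly the time-one map of (1) with $E$ held constant.*

The proof is in Appendix D. With one output, (5) is therefore exactly mirror descent with the potential in (3), for every step size. With several outputs and one sample per step, each error $E_s$ has rank at most one. A network that $(R,\delta)$-emulates $\Psi$ then satisfies
$$\Big|P^{(t)}-\Psi\Big(\sum_{s<t}E_s\Big)\Big|\le\delta\qquad\text{as long as }\sum_{s<t}|E_s|\le R.$$

## 6 Final discussions and insights

The orientation of the hidden layers is invisible to GD. Under FA, their orientation relative to the feedback can select any realizable rule that starts from a contraction. The singular values of the initial layers therefore do not determine the implicit regularization of FA.

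Our results describe what is possible with non-vanishing probability, and make no claim about typical behavior. We do not estimate $p$ or $L_0$, which may be very small and very large. We do not know the smallest sufficient width. An intrinsic criterion like (4) for history-dependent rules also remains open.

## Appendix A. One output direction

**Proof of Proposition 1.** We have $P_0=DA_0$. If $P_{\ell-1}=DA_{\ell-1}(x)$, then
$$\dot W_\ell=\eta M_\ell u\,(P_{\ell-1}\dot x)^\top=\eta M_\ell u\,\tfrac{d}{dt}A_{\ell-1}(x)^\top.$$
Since $A_{\ell-1}(0)=0$, integration gives the formula for $W_\ell$. Differentiating (2) then gives $DA_\ell(x)=W_\ell(t)DA_{\ell-1}(x)=P_\ell(t)$. ∎

## Appendix B. Realizable rules

### B.1 Depth as time

Let $J=\binom{I_d}{0}\in\mathbb R^{n\times d}$, and write $W_1(0)=O_1J$ with $O_1$ uniform on $O(n)$. Put $K=L-1$ and
$$O_\ell=W_\ell(0)O_{\ell-1}\quad(2\le\ell\le K),\qquad U=W_L(0)O_K,\qquad N_\ell=O_\ell^\top M_\ell.$$
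The matrices $O_1,\dots,O_K,U$ are independent and uniform. For a matrix path $Q$ with $d$ columns, define
$$\Gamma(Q)(t)=\Big(\int_0^tEQ^\top d\tau\Big)Q(t),\qquad a_u[Q](t)=\int_0^tQE^\top u\,d\tau.$$
Integrating (1) gives, for any network,
$$P_\ell=W_\ell(0)P_{\ell-1}+\eta M_\ell\Gamma(P_{\ell-1}). \tag{6}$$
With $Q_0=J$ and $Q_\ell=O_\ell^\top P_\ell$, this becomes
$$Q_\ell=Q_{\ell-1}+\eta N_\ell\Gamma(Q_{\ell-1})\quad(\ell\le K),\qquad P=UQ_K+\eta\Gamma(Q_K). \tag{7}$$

Fix $R$. Let $\mathcal X^0$ be the Banach space of continuous paths $[0,R]\to\mathbb R^{n\times d}$. Let $\mathcal X^1$ be that of Lipschitz paths, normed by the supremum plus the Lipschitz constant. We work in $\mathcal X^\nu$, with $\nu=0$ for emulation and $\nu=1$ for strong emulation. In both norms, $\Gamma$ comes from a bilinear map with a bound depending only on $R$. For this reason all estimates below are uniform over signals.

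We will compare (7) with the equation in $\mathcal X^\nu$
$$\partial_sQ=h(s)\,\Gamma(Q),\qquad s\in[0,1], \tag{8}$$
where the control $h:[0,1]\to\mathbb R^{n\times o}$ is piecewise constant.

### B.2 A Lie algebra

Write $q(a)=|a|^2$ on $\mathbb R^n$, $V\wedge m=Vm^\top-mV^\top$, and $(\operatorname{div}\omega)_i=\sum_j\partial_j\omega_{ij}$. Let $\mathfrak g$ be the Lie algebra generated by the fields $qm$, $m\in\mathbb R^n$, with $[X,Y]=DY\,X-DX\,Y$.

**Lemma 7.** *For every antisymmetric matrix $\omega$ of polynomials, $q\operatorname{div}(q\omega)\in\mathfrak g$.*

*Proof.* Let $\Omega_r$ be the space of such matrices that are homogeneous of degree $r$. If $\operatorname{div}V=0$, then
$$[qm,qV]=q\big(\partial_m(qV)-(\nabla q\cdot V)m\big)=q\operatorname{div}(q\,V\wedge m). \tag{9}$$
Taking $V$ constant proves the lemma on $\Omega_0$.

Suppose that it holds on $\Omega_r$. The fields $V=\operatorname{div}(q\omega)$, $\omega\in\Omega_r$, are divergence free. By (9), it suffices to show that the matrices $V\wedge e_k$ span $\Omega_{r+1}$.

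Use the Fischer inner product $\langle f,g\rangle=(f(\partial)g)(0)$, summed over entries. The adjoint of $\partial_j$ is multiplication by $a_j$, and the adjoint of multiplication by $q$ is $\Delta$. If $\sigma\in\Omega_{r+1}$ is orthogonal to the span, then for all $k$ and $\omega\in\Omega_r$,
$$0=\sum_{i,j}\langle\sigma_{ik},\partial_j(q\omega_{ij})\rangle=\sum_{i,j}\langle\Delta(a_j\sigma_{ik}),\omega_{ij}\rangle.$$
So the tensor $\Delta(a_j\sigma_{ik})$ is symmetric in $(j,i)$. It is also antisymmetric in $(i,k)$, and a tensor with both properties is zero. Hence each entry $f$ of $\sigma$ satisfies
$$0=\sum_ja_j\Delta(a_jf)=q\Delta f+2(r+1)f.$$
Pairing with $f$ gives $\langle\Delta f,\Delta f\rangle+2(r+1)\langle f,f\rangle=0$. Thus $\sigma=0$. ∎

Write $e^X$ for the time-one flow of $X$. We use the following classical fact.

**Approximation of flows.** *If $X\in\mathfrak g$ and $e^X$ is defined on a compact set, then on that set $e^X$ is a uniform limit, together with its first two derivatives, of finite compositions of maps $e^{qm}$.*

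Indeed, for smooth fields the product formulas
$$(e^{X/j}e^{Y/j})^j\to e^{X+Y},\qquad \big(e^{-Y/\sqrt j}e^{-X/\sqrt j}e^{Y/\sqrt j}e^{X/\sqrt j}\big)^j\to e^{[X,Y]}$$
hold uniformly on compact subsets of the domain of the limit (Abraham and Marsden, 1978, §2.1; Forstnerič, 2017, §4.8). Prolongation to 2-jets commutes with sums, brackets and flows, so the formulas also hold with two derivatives. The fields whose real multiples all have the stated approximation property therefore form a Lie algebra, and it contains the generators.

### B.3 Gates

Let $H=\{a_n=0\}\subset\mathbb R^n$, and let $\mathcal X_H\subset\mathcal X^\nu$ consist of the paths with zero last row. A *gate* is a map of $\mathcal X_H$ of the form
$$Q\mapsto Q+c\,\nabla f(a_u[Q])^\top Q.$$
Here $u\in\mathbb R^o$, $c\in H$, and $f$ is a polynomial in $a_1,\dots,a_{n-1}$ with $\partial_cf=0$ and no terms of degree at most $\nu+1$. A *program* is a finite composition of gates. Programs are bounded on bounded sets, uniformly over signals.

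**Lemma 8.** *For every program $T$ and all $r,\varepsilon>0$, there are a control $h$ and a bound $B$ with the following property. For every signal and every $Q\in\mathcal X_H$ with $\|Q\|\le r$, the solution of (8) started at $Q$ exists on $[0,1]$, has norm at most $B$, and ends within $\varepsilon$ of $T(Q)$.*

*Proof.* The property passes to a composition $T_2T_1$. First choose a control for $T_2$ on a ball containing the image of the given ball under $T_1$. By Gronwall's inequality, its solutions are uniformly stable under small perturbations of the starting point in $\mathcal X^\nu$. Then choose a sufficiently accurate control for $T_1$, and run the two in succession at double speed. It thus suffices to treat one gate.

The path $a=a_u[Q]$ lies in the closed ball $\mathcal B\subset H$ of radius $rR|u|$. Take $h(s)=m(s)u^\top$, and suppose that the flow $\phi_s$ of $\frac12q\,m(s)$ is defined on $\mathcal B$ for $s\le1$. Put
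$$Q^{(s)}=D\phi_s(a)\,Q.$$
Since $\dot a=QE^\top u$ and $\phi_s(0)=0$, we have $a_u[Q^{(s)}]=\phi_s(a)$. The variational equation then gives
$$\partial_sQ^{(s)}=m(s)\,\phi_s(a)^\top Q^{(s)}=h(s)\Gamma(Q^{(s)}).$$
So $Q^{(s)}$ solves (8), and it is uniformly bounded by compactness of $[0,1]\times\mathcal B$.

The gate is $Q\mapsto D\Phi(a)Q$, where $\Phi(a)=a+f(a)c$. Both $\dot a$ and the columns of $Q$ lie in $H$. It therefore suffices to make $\phi_1|_H$ close to $\Phi$ in $C^{\nu+1}(\mathcal B)$. Note that $\Phi=e^{fc}$, because $\partial_cf=0$.

Since $f$ vanishes to order at least $\nu+2$ at the origin, cutting it off in a shrinking neighborhood of the origin changes it by $o(1)$ in $C^{\nu+1}$. Divide the cut-off function by $q^2$ and apply Weierstrass approximation with derivatives. This gives polynomials $g$ such that $q^2g\to f$ in $C^{\nu+1}$ on any prescribed ball of $H$. Hence $e^{q^2gc}\to\Phi$ in $C^{\nu+1}(\mathcal B)$.

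Finally, take $\omega=a_ng\,(c\wedge e_n)$. The field $X=q\operatorname{div}(q\omega)$ belongs to $\mathfrak g$ by Lemma 7. On $H$ it equals $q^2gc$, which is tangent to $H$. Approximating $e^X$ on $\mathcal B$ by compositions of maps $e^{qm}$ supplies the control $m(s)$. ∎

### B.4 Random layers follow a control

Fix a control $h$ whose solution $Q^{(s)}$ from $J$ has norm at most $B$ for every signal. In this subsection, constants $C$ depend only on $R,B,h,b$ and the dimensions. Put
$$h_\ell=\int_{(\ell-1)/K}^{\ell/K}h(s)\,ds,\qquad \zeta_\ell=\eta N_\ell-h_\ell.$$
For $0\le i<j\le K$, put
$$w_{ij}=\frac{j-i}K,\qquad \zeta_{ij}=\sum_{i<\ell\le j}\zeta_\ell,\qquad \Xi_{ij}=\sum_{i<\ell<\ell'\le j}\zeta_\ell\otimes\zeta_{\ell'}.$$
For $i<k<j$ we have
$$\Xi_{ij}=\Xi_{ik}+\Xi_{kj}+\zeta_{ik}\otimes\zeta_{kj}. \tag{10}$$
Let $\mathcal S_\rho$ be the event that $|\zeta_{ij}|\le\rho\,w_{ij}^{2/5}$ and $|\Xi_{ij}|\le\rho\,w_{ij}^{4/5}$ for all $i<j$. This event does not involve the signal.

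**Lemma 9.** *If $\rho+1/K$ is small enough, then on $\mathcal S_\rho$ we have $\|Q_K-Q^{(1)}\|\le C(\rho+1/K)$ for every signal.*

*Proof.* Write $G(Q)\zeta=\zeta\,\Gamma(Q)$ and $G_2(Q)(\zeta\otimes\zeta')=\big(DG(Q)[G(Q)\zeta]\big)\zeta'$. Let $\tau$ be the first index with $\|Q_\tau\|>B+1$, or $K$ if there is none. For $i<j\le\tau$, set
$$D_{ij}=\sum_{i<\ell\le j}G(Q_{\ell-1})\zeta_\ell-G(Q_i)\zeta_{ij}-G_2(Q_i)\Xi_{ij}.$$
We show by induction on $j-i$ that $\|D_{ij}\|\le C_*\rho\,w_{ij}^{6/5}$, for a constant $C_*\ge1$ chosen below and all $\rho\le1/C_*$.

If $j-i=1$, then $D_{ij}=0$. Otherwise let $k=\lfloor(i+j)/2\rfloor$ and $w=w_{ij}$. By (7), the bound $|h_\ell|\le C/K$ and the induction hypothesis,
$$\|Q_k-Q_i\|\le Cw^{2/5},\qquad \|Q_k-Q_i-G(Q_i)\zeta_{ik}\|\le Cw^{4/5},$$
with $C$ independent of $C_*$. By (10),
$$\begin{aligned}D_{ij}-D_{ik}-D_{kj}={}&\big(G(Q_k)-G(Q_i)-DG(Q_i)[G(Q_i)\zeta_{ik}]\big)\zeta_{kj}\\&+\big(G_2(Q_k)-G_2(Q_i)\big)\Xi_{kj}.\end{aligned}$$
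Taylor's formula bounds the right side by $C_1\rho w^{6/5}$, with $C_1$ independent of $C_*$. Since $w_{ik},w_{kj}\le\frac23w$,
$$\|D_{ij}\|\le\big((2/3)^{1/5}C_*+C_1\big)\rho\,w^{6/5}.$$
The induction closes when $C_*$ is large enough.

Taking $i=0$ gives $\|\sum_{\ell\le j}G(Q_{\ell-1})\zeta_\ell\|\le C\rho$ for $j\le\tau$. Comparison of (7) with the integral form of (8) shows that the errors $\epsilon_j=\|Q_j-Q^{(j/K)}\|$ satisfy
$$\epsilon_j\le C(\rho+1/K)+\frac CK\sum_{\ell<j}\epsilon_\ell,\qquad j\le\tau.$$
Gronwall's inequality gives $\epsilon_j\le C(\rho+1/K)$. When this is below $1$, we have $\|Q_\tau\|\le B+1$, so $\tau=K$. ∎

**Lemma 10.** *For every $\rho>0$, the event $\mathcal S_\rho$ holds with non-vanishing probability.*

*Proof.* Let $\chi_\ell$ be the indicator that all singular values of $M_\ell$ lie in $[1/b,b]$. Conditionally on $M_\ell$, the matrix $N_\ell$ is centered. For $\beta\in\mathbb R^{n\times o}$, orthogonal invariance gives
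$$\mathbb E[\chi_\ell\langle\beta,N_\ell\rangle N_\ell]=\beta\,\Sigma_\ell,\qquad \Sigma_\ell=\tfrac1n\mathbb E[\chi_\ell M_\ell^\top M_\ell]\succeq\tfrac1{nb^3}I.$$
Let $\eta=\kappa/\sqrt L$ with $\kappa\le1$. Set $\beta_\ell=\eta^{-1}h_\ell\Sigma_\ell^{-1}$, so that $|\beta_\ell|\le C/(\kappa\sqrt K)$. For large $L$, every factor of
$$\mathcal D=\prod_{\ell=1}^K\big(1+\chi_\ell\langle\beta_\ell,N_\ell\rangle\big)$$
lies in $[0,2]$ and has mean one. Thus $\mathcal D$ is the density of a probability $\tilde{\mathbb P}$, and $\mathbb E\mathcal D^2\le e^{C/\kappa^2}$.

Under $\tilde{\mathbb P}$, the $\zeta_\ell$ are independent and centered, with $L^{20}$ norm at most $C\kappa/\sqrt K$. Burkholder's inequality, applied first to $\zeta_{ij}$ and then to $\Xi_{ij}$, gives
$$\|\zeta_{ij}\|_{L^{20}}\le C\kappa\,w_{ij}^{1/2},\qquad \|\Xi_{ij}\|_{L^{20}}\le C\kappa^2w_{ij}.$$
By Markov's inequality, the bounds $|\zeta_{ij}|\le\sqrt\kappa\,w_{ij}^{2/5}$ and $|\Xi_{ij}|\le\kappa\,w_{ij}^{4/5}$ fail with probability at most $C\kappa^{10}w_{ij}^2$.

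Apply this to the dyadic blocks $(k2^r,(k+1)2^r]\subset(0,K]$. There are at most $1/w$ blocks of relative length $w$, so the total failure probability is at most $C\kappa^{10}$. Every integer interval is a disjoint union of dyadic blocks, with at most two of each length. If no block fails, summing geometric series and using (10) shows that $\mathcal S_{C\sqrt\kappa}$ holds.

For small fixed $\kappa$ and all large $L$, we therefore have $\tilde{\mathbb P}(\mathcal S_\rho)\ge\frac12$. By Cauchy–Schwarz, $\mathbb P(\mathcal S_\rho)\ge\frac14e^{-C/\kappa^2}$. ∎

**Proposition 11.** *Let $T$ be a program, and let $U_0\in\mathbb R^{o\times n}$ have orthonormal rows. Then the rule $U_0T(J)$ is orthogonally realizable, strongly so if $\nu=1$.*

*Proof.* By (7),
$$P-U_0T(J)=U_0\big(Q_K-T(J)\big)+(U-U_0)Q_K+\eta\Gamma(Q_K).$$
Choose $h$ by Lemma 8, then $\rho$ by Lemma 9, then $\kappa$ by Lemma 10. With non-vanishing probability, the first term is as small as desired and $\|Q_K\|\le B+1$, for all signals. Independently, $U$ lies in any prescribed neighborhood of $U_0$ with a positive probability that does not depend on $L$. The last term is $O(L^{-1/2})$. ∎

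### B.5 Proof of Theorem 2

The conditions are necessary, because $P(0)$ is a product of contractions. For sufficiency, take $\nu=0$.

For row-valued paths $\xi,\xi'$, define the commutative bilinear products
$$\xi\circ_u\xi'=a_u[\xi]\,\xi'+a_u[\xi']\,\xi.$$
A *monomial* is either a constant row $e_j^\top$, $j\le d$, or a product $\circ_u$ of two monomials. In the second case we call it *proper*. Proper monomials vanish at $t=0$.

If $Q$ has rows $\xi_i$, then row $k$ of $\Gamma(Q)$ is $\frac12\sum_i\xi_i\circ_{e_k}\xi_i$. Let $P'$ be the rule of an arbitrary network. By (6) and induction, each row of $P'-P'(0)$ is a linear combination of proper monomials, with coefficients independent of the signal.

Now consider paths in $\mathcal X_H$ whose first $d$ rows are $e_1^\top,\dots,e_d^\top$. Call rows $d+1,\dots,n-1$ *registers*. There are at least $o+2\ge3$ of them. For a register $k$ and $i,j\notin\{k,n\}$, the gate with $f=\lambda a_ia_j$ and $c=e_k$ adds $\lambda\,\xi_i\circ_u\xi_j$ to register $k$.

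*Claim.* For every proper monomial $\pi$, every real $\lambda$ and every register $k$, some program adds $\lambda\pi$ to register $k$ and restores all other rows, whatever the registers contain.

Write $\pi=\pi'\circ_u\pi''$ and argue by induction. If both factors are constant rows, one gate suffices. Otherwise we may assume that $\pi'$ is proper. Choose two other registers $i\ne j$.

We first build a program $T_\lambda$ that adds $\lambda\,\xi_i\circ_u\pi''$ to register $k$. If $\pi''$ is a constant row, this is a gate. Otherwise perform the following steps:

1. Add $-\lambda\,\xi_i\circ_u\xi_j$ to register $k$.
2. Add $\pi''$ to register $j$.
3. Add $\lambda\,\xi_i\circ_u\xi_j$ to register $k$.
4. Add $-\pi''$ to register $j$.

Next run $T_{-\lambda}$, add $\pi'$ to register $i$, run $T_\lambda$, and add $-\pi'$ to register $i$. By bilinearity, the net effect is to add $\lambda\pi$ to register $k$. This proves the claim.

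Given $R$ and $\delta$, let $P'$ be the rule of a network that $(R,\delta)$-emulates $P^*$. Since $\|P^*(0)\|_{\rm op}\le1$, we can choose $P_\circ$ with $\|P_\circ\|_{\rm op}<1$ and $|P_\circ-P'(0)|\le2\delta$. Put $S=(I-P_\circ P_\circ^\top)^{1/2}$.

By the claim, some program $T$, applied to $J$, writes $S^{-1}(P'-P'(0))$ into the first $o$ registers. The matrix $U_0=(P_\circ,S,0)$ has orthonormal rows, and
$$U_0T(J)=P_\circ+P'-P'(0)$$
is within $3\delta$ of $P^*$. Proposition 11 completes the proof. ∎

### B.6 Proof of Theorem 3

The implication $2\Rightarrow1$ is immediate.

**$1\Rightarrow3$.** Fix $Z_0$, an index $k$, and a polygonal loop $x(t)$ based at $0\in\mathbb R^d$. Take a signal for which $Z$ moves from $0$ to $Z_0$ and then follows $Z_0+e_kx(t)^\top$. By Proposition 1, every network satisfies $\oint P\,dx=0$ along the loop. Letting $\delta\to0$ gives
$$\oint\Psi(Z_0+e_kx^\top)\,dx=0.$$
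Each row of $x\mapsto\Psi(Z_0+e_kx^\top)$ is therefore a gradient. Its Jacobian at $0$ is symmetric, which is (4) at $Z_0$.

**$3\Rightarrow2$.** By the growth assumption, the convolution of $\Psi$ with a Gaussian is entire. It satisfies (4), since (4) is linear with constant coefficients, and it tends to $\Psi$ in $C^1_{\rm loc}$ as the variance tends to zero. Each homogeneous part of its Taylor series also satisfies (4).

Thus $\Psi$ is a $C^1$ limit on $\{|Z|\le R\}$ of polynomial solutions. Their constant terms tend to zero and can be dropped. If $D\Psi(0)=0$, so can their linear terms. It now suffices to treat polynomial solutions whose terms have degree $r\ge\nu+1$.

Let $\psi=(\psi_j)$ be a row of a homogeneous solution of degree $r$. By (4), the constant tensor
$$\partial_{k_1l_1}\cdots\partial_{k_rl_r}\psi_j$$
is invariant under each transposition $l_s\leftrightarrow j$. It is therefore symmetric in $(l_1,\dots,l_r,j)$. Since derivatives commute, it is also symmetric in $(k_1,\dots,k_r)$. By polarization, it is a linear combination of tensors $u^{\otimes r}\otimes v^{\otimes(r+1)}$. Hence a polynomial solution is a finite sum of terms
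$$(u^\top Zv)^r\,c\,v^\top,\qquad u,c\in\mathbb R^o,\quad v\in\mathbb R^d.$$

When the first $d$ rows of $Q$ form $I_d$, the first $d$ coordinates of $a_u[Q]$ are $Z^\top u$. So the gate with direction $(0,c,0)$ and
$$f(a)=\frac{(v_1a_1+\dots+v_da_d)^{r+1}}{r+1}$$
adds exactly this term to the first $o$ registers. The degree of $f$ is at least $\nu+2$, as required. Compose these gates and apply Proposition 11 with $U_0=(0,I_o,0)$. ∎

## Appendix C. Implicit regularization phenomena

We use the following observation twice. Suppose that the solution of $\dot Z=-\nabla\mathcal L(\Psi(Z))$, $Z(0)=0$, has length less than $R$ on $[0,t_1]$. Train on $\mathcal L$ a network that $(R,\delta)$-emulates $\Psi$. While $\int|E|\le R$, its accumulated error solves the same equation up to $O(\delta)$. For small $\delta$, Gronwall's inequality shows that $Z$, $P$ and $E$ stay within $O(\delta)$ of their ideal values on $[0,t_1]$. The estimate is locally uniform in the coefficients of the quadratic loss.

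### C.1 Proof of Theorem 4

**The potential.** Let $\mu$ be a probability measure with full support on the rank-one matrices $S$ with $\|S\|_\diamond=1$. By hypothesis, the dual norm is $\|Z\|_\circ=\max_S|\langle S,Z\rangle|$. The norms
$$\|Z\|_{(r)}=\Big(\int\langle S,Z\rangle^{2r}d\mu\Big)^{1/2r}$$
increase to $\|Z\|_\circ$. By Dini's theorem, we can fix an integer $r\ge2$ with $\|\cdot\|_\circ\le(1+\varepsilon/2)\|\cdot\|_{(r)}$. Set $F=\frac1{2r}\|\cdot\|_{(r)}^{2r}$.

The link $\nabla F$ satisfies (4), because $S_{ij}S_{kl}=S_{il}S_{kj}$. It vanishes at $0$ together with its derivative, so Theorem 3 gives strong emulation.

Moreover, $\nabla^2F(Z)\succ0$ for $Z\ne0$. Indeed, for $Y\ne0$ the polynomial $(u^\top Zv)(u^\top Yv)$ is not identically zero, so $\int\langle S,Z\rangle^{2r-2}\langle S,Y\rangle^2d\mu>0$.

**The ideal limit.** This step is the usual duality argument for mirror flows (Gunasekar et al., 2018). Fix a problem. The ideal solution is $Z=\mathcal A^*\alpha$, where $\alpha$ follows the gradient flow of the strictly convex, coercive function $F(\mathcal A^*\alpha)-\langle y,\alpha\rangle$. Hence $Z\to Z_*$, and $P_*=\nabla F(Z_*)$ interpolates. Since $y\ne0$, we have $Z_*\ne0$.

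Every interpolant $P'$ satisfies $\langle P',Z_*\rangle=\langle P_*,Z_*\rangle=\|Z_*\|_{(r)}^{2r}$. Therefore
$$\|P_*\|_\diamond\le\int|\langle S,Z_*\rangle|^{2r-1}d\mu\le\|Z_*\|_{(r)}^{2r-1}=\frac{\langle P',Z_*\rangle}{\|Z_*\|_{(r)}}\le(1+\varepsilon/2)\|P'\|_\diamond. \tag{11}$$

**The limit of FA.** Let $e=y-\mathcal AP$, so that $E=\mathcal A^*e$. Fix $\sigma>0$ below the least singular value of $\mathcal A$. Choose $\theta,\gamma>0$ such that $\nabla^2F\succeq2\gamma I$ on the ball of radius $2\theta$ about $Z_*$. Then choose $t_1$ and $R$ so that the ideal solution satisfies
$$|Z(t_1)-Z_*|<\theta,\qquad |e(t_1)|<\gamma\sigma\theta,\qquad \int_0^{t_1}|E|<R-\theta.$$
For small $\delta\le\gamma$, these inequalities also hold for every strongly $(R,\delta)$-emulating network, on every problem in a neighborhood of the given one.

After $t_1$, as long as $|Z-Z_*|\le2\theta$ and $\int|E|\le R$, strong emulation gives
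$$\tfrac12\tfrac d{dt}|e|^2=-\langle E,\dot P\rangle\le-\gamma|E|^2\le-\gamma\sigma|E|\,|e|\le-\gamma\sigma^2|e|^2.$$
It follows that $\int_{t_1}^t|E|\le|e(t_1)|/(\gamma\sigma)<\theta$, so neither restriction is ever violated. The loss thus decays exponentially, and the weights converge because $E$ is integrable.

By taking $\theta$ and then $\delta$ small, we make $P(\infty)$ as close to $P_*$ as we wish. The minimal interpolating norm is positive and continuous in $(\mathcal A,y)$. Hence (11) gives the claimed bound on a neighborhood of the problem. Cover $\mathcal K$ by finitely many such neighborhoods, and apply Theorem 3 with the largest $R$ and the smallest $\delta$. ∎

### C.2 Proof of Theorem 5

The link $\Psi(Z)=\sum_ig_i(u_i^\top Zv_i)\,u_iv_i^\top$ satisfies (4). Its ideal solution is $Z=\sum_iz_iu_iv_i^\top$, where
$$\dot z_i=\lambda_i-g_i(z_i),\qquad z_i(0)=0.$$
By Theorem 3 and the observation above, it suffices to prove both statements for this solution.

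**(a)** Take $g_i(z)=\beta\,(z-\lambda_iT_i)_+^2$. Then $g_i(z_i(t))=0$ for $t\le T_i$, and
$$g_i(z_i(t))=\lambda_i\tanh^2\!\big(\sqrt{\beta\lambda_i}\,(t-T_i)\big)\qquad\text{for }t\ge T_i.$$
The claim follows for large $\beta$.

**(b)** Take $g_i(z)=\beta^{-1}\operatorname{arsinh}z$. The function $w_i=g_i(z_i)$ is nondecreasing and stays in $[0,\lambda_i]$. Let $t=e^{\beta\tau}$. The bound $z_i\le\Lambda t$ gives
$$w_i(t)\le\tau+\beta^{-1}\log(1+2\Lambda).$$
Fix $\varepsilon'>0$. If $w_i(t)\le\lambda_i-\varepsilon'$, then $\dot z_i\ge\varepsilon'$ on $[0,t]$, and so
$$w_i(t)\ge\tau+\beta^{-1}\log(2\varepsilon').$$
Hence $w_i(e^{\beta\tau})\to\min(\lambda_i,\tau)$ as $\beta\to\infty$, uniformly in $\lambda_i,\tau\in[0,\Lambda]$. Fix a large $\beta$ and use the horizon $t_1=e^{\beta\Lambda}$. ∎

## Appendix D. The midpoint scheme

**Proof of Theorem 6.** Write $E=ux^\top$, and define $A_\ell$ by (2) from the current weights. Suppose that $\bar W_{\ell-1}\cdots\bar W_1x=A_{\ell-1}(x)$, which is true for $\ell=1$. Then (5) gives
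$$W_\ell^+=W_\ell+\eta M_\ell u\,A_{\ell-1}(x)^\top,\qquad \bar W_\ell A_{\ell-1}(x)=A_\ell(x).$$
By induction, these identities hold for every $\ell$. The first is the formula of Proposition 1 at time one for the path $x(t)=tx$. ∎
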